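# Technical Report: A Short Proof of Linear Convergence for Totally Asynchronous Nesterov Acceleration

Claude

*Autonomous unpublished manuscript*

*Abstract*— We give a short proof of the theorem of Pond, Sebok, Bell, and Hale that their totally asynchronous version of Nesterov's accelerated gradient method converges linearly in the number of operation cycles. Existing proofs pass through two synchronous algorithms, a two-step contraction estimate, and a nested family of invariant sets. Ours consists of one scalar estimate and one induction on time, and it quotes only the mean value theorem. It yields the same rate for the same algorithm. The original argument applies its Hessian bounds at extrapolated points, which can be infeasible. We make this requirement explicit and show that the theorem is false without it.

## I. INTRODUCTION

Large convex programs in robotics, learning, and communications are often divided among agents, each of which updates a few variables and reports them to its neighbors. When no bound is placed on the delays in these computations and reports, the execution is called totally asynchronous [1].

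Convergence in this setting is known for gradient descent [1] and the heavy ball method [2]. Pond, Sebok, Bell, and Hale [3] treated Nesterov's accelerated gradient method (NAG). Their main result, [3, Theorem 2], bounds the error by a quantity that shrinks by an explicit factor $\alpha<1$ in each cycle of computations and communications. Their proof differentiates the update in both the current and the previous iterate, and then composes two synchronous steps to obtain a contraction. It next builds nested sets, verifies three conditions on them, and proves that they are forward invariant. The only other proof we know, given by Pond, Zhao, and Hale [4] for a larger family of momentum methods, follows the same plan.

In this paper we show that these stages can be dropped. One NAG step can fail to contract the pair (current iterate, previous iterate) only because it copies an old value into the second slot. The newly computed value already gains the full factor $\alpha$: extrapolation multiplies the error by at most $1+2\lambda$, the gradient step multiplies it by at most $1-\gamma\mu$, and the product of these numbers is exactly $\alpha$. Both outputs of a computation in [3] are newly computed values. The theorem then follows by tracing each stored value back to the computation that produced it.

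The ingredients have earlier sources. The $\infty$-norm estimate for a gradient step under diagonal dominance is classical [1, Chapters 3 and 6]. Wu [5, Section 3.1] writes NAG as an extrapolation followed by a $q$-contraction and obtains the condition $(1+2\lambda)q<1$ for synchronous, unconstrained stochastic iterations. Counting asynchronous progress in cycles goes back to Miellou [6] and Baudet [7]; see the survey [8]. Our contribution is to show that these ideas apply directly to the asynchronous update of [3] and recover its constant. Everything we use from them is proved below.

The statement in [3] needs three clarifications. Its Hessian bounds must hold where gradients are evaluated, its norm must omit entries that an agent never uses, and messages must arrive in order. The proof in [3] relies on all three, and we show that the statement is false if any one is dropped.

Section II fixes notation and Section III describes the algorithm. Section IV contains the whole proof, and Section V deduces the operation count. Section VI gives examples and Section VII concludes.

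## II. PRELIMINARIES AND PROBLEM STATEMENTS

### A. Notation

Let $\mathbb N=\{0,1,\dots\}$ and $\mathcal V=\{1,\dots,n\}$. For $f:\mathbb R^n\to\mathbb R$ we write $\nabla_i f=\partial f/\partial x_i$ and $H=\nabla^2 f$. For a pair of vectors, $\|(x,y)\|_\infty=\max\{\|x\|_\infty,\|y\|_\infty\}$. The projection $\Pi_I$ onto a compact interval $I$ clips its argument to $I$, so $|\Pi_I[s]-\Pi_I[t]|\le|s-t|$.

### B. Centralized Nesterov's Accelerated Gradient Method

Consider minimizing $f$ over a box $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ with step size $\gamma$ and momentum parameter $\lambda$. For $w,a,b\in\mathbb R^n$, define

$$g_i(w)=w_i-\gamma\nabla_i f(w),\qquad N_i(a,b)=\Pi_{\mathcal X_i}\big[g_i\big(a+\lambda(a-b)\big)\big].\tag{1}$$

We call $a+\lambda(a-b)$ the *extrapolated point*. Centralized NAG is the recursion $x_i(l+1)=N_i\big(x(l),x(l-1)\big)$ for $i\in\mathcal V$.

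### C. Problem Statements

There are $n$ agents, and agent $i$ updates coordinate $i$. Its *essential neighbors* are the indices $j\neq i$ such that $\nabla_i f$ depends on $x_j$. They form the set $\mathcal V^i$, and agent $i$ communicates only with them.

**Problem 1.** *Prove the linear rate of [3, Theorem 2] directly from the asynchronous update law.*

**Problem 2.** *Deduce how many operation cycles suffice to reach a given accuracy.*

## III. TOTALLY ASYNCHRONOUS NESTEROV'S ACCELERATED GRADIENT METHOD

This section records the assumptions and the algorithm of [3].

**Assumption 1.** *Each $\mathcal X_i$ is a nonempty compact interval.*

**Assumption 2.** *$f\in C^2(\mathbb R^n)$.*

These assumptions provide a minimizer $x^\star$ of $f$ over $\mathcal X$, and we set $z^\star=(x^\star,x^\star)$. Let $\mathcal W\supseteq\mathcal X$ be any convex set that contains the extrapolated points used in the run of Algorithm 1 below.

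**Assumption 3.** *There is $\mu>0$ such that $H_{ii}\ge\mu+\sum_{j\ne i}|H_{ij}|$ on $\mathcal W$ for all $i\in\mathcal V$.*

The parameters are chosen so that

$$\gamma>0,\qquad \gamma H_{ii}<1\ \text{ on }\mathcal W\text{ for all }i\in\mathcal V,\qquad 0<\lambda<\frac{\gamma\mu}{2(1-\gamma\mu)}.\tag{2}$$

**Remark 1.** In [3], Assumption 3 and (2) are printed with $\mathcal X$ in place of $\mathcal W$. The two versions agree if $f$ is quadratic, or if the extrapolated points are feasible and we take $\mathcal W=\mathcal X$. In general, the proof in [3, Appendix B, (19)–(22)] applies the bounds on segments from $x^\star$ to extrapolated points, as ours will. Example 1 shows that bounds on $\mathcal X$ alone do not suffice. The enlarged box $\{a+\lambda(a-b):a,b\in\mathcal X\}$ contains the extrapolated points of every run.

At time $k$, agent $i$ holds $z^i(k)=(x^i(k),y^i(k))\in\mathcal X\times\mathcal X$. We call $z^i_j=(x^i_j,y^i_j)$ a *stored pair* when $j\in\mathcal V^i\cup\{i\}$. The remaining entries are never communicated and affect no computation, and [3, Section III] allows them to take any values. In the analysis we set them to $(x_j^\star,x_j^\star)$, which amounts to omitting them from the norm.

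Agent $i$ computes at the times in a set $K^i$ and hears from agent $j$ at the times in a set $R^i_j$. A computation at time $k$ reads $z^i(k)$, so a message incorporated only after that computation is dated $k+1$.

**Algorithm 1** (Totally asynchronous NAG [3]). Each agent $i$ starts from an arbitrary $z^i(0)\in\mathcal X\times\mathcal X$. Its stored pairs change only in the following two ways.

1. *Computation.* At time $k\in K^i$, it sets
$$y^i_i(k+1)=N_i\big(x^i(k),y^i(k)\big),\qquad x^i_i(k+1)=N_i\big(\tilde y,x^i(k)\big),\tag{3}$$
where $\tilde y$ is $y^i(k)$ with its $i$th entry replaced by $y^i_i(k+1)$.
2. *Reception.* At time $k\in R^i_j$, where $j\in\mathcal V^i$, it sets $z^i_j(k)=z^j_j(\tau^i_j(k))$. Here $\tau^i_j(k)\le k$ is the date of the message.

Equation (3) is the update [3, (10)–(11)] written in the notation (1).

## IV. CONVERGENCE RATE

This section solves Problem 1. We first specify the timing and the rate.

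**Assumption 4.** *For all $i\in\mathcal V$ and $j\in\mathcal V^i$, the sets $K^i$ and $R^i_j$ are infinite, and $\tau^i_j$ is nondecreasing and unbounded on $R^i_j$.*

Monotonicity says that messages arrive in order. This is used in [3, Lemma 4] and stated explicitly in [4, Section III-C]. Delays may be arbitrarily long.

An *operation cycle* ends once every agent has computed a new pair and each of its essential neighbors has received one. Formally, let $k_0=0$. For $m\ge1$, let $k_m$ be the first time at which every stored pair in the network comes from a computation performed at time $k_{m-1}$ or later. Set $\operatorname{ops}(k)=\max\{m:k_m\le k\}$. Assumption 4 makes each $k_m$ finite, so $\operatorname{ops}(k)\to\infty$.

Put $q=1-\gamma\mu$, which lies in $(0,1)$ because $0<\gamma\mu\le\gamma H_{ii}<1$. The rate in [3, (8)–(9)] is $\alpha=\max\{\alpha_1,\alpha_2\}$, where

$$\alpha_2=(1+2\lambda)q,\qquad \alpha_1=(1+\lambda)^2q^2+\lambda q+\lambda(1+\lambda)q^2=(1+\lambda)q\,\alpha_2+\lambda q.$$

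The upper bound on $\lambda$ in (2) says exactly that $\alpha_2<1$. Hence $0<\alpha_1<\alpha_2$, and

$$\alpha=(1+2\lambda)q<1.$$

**Lemma 1.** *Let Assumptions 1–3 and (2) hold. If $k\in K^i$ and $\|z^i(k)-z^\star\|_\infty\le r$, then both outputs in (3) lie within $\alpha r$ of $x_i^\star$.*

*Proof.* By optimality, $x_i^\star$ is the left endpoint of $\mathcal X_i$ if $\nabla_if(x^\star)>0$, and the right endpoint if $\nabla_if(x^\star)<0$. In these cases, and also when $\nabla_if(x^\star)=0$, we have $\Pi_{\mathcal X_i}[g_i(x^\star)]=x_i^\star$. Moreover, on $\mathcal W$,

$$\|\nabla g_i\|_1=1-\gamma H_{ii}+\gamma\sum_{j\ne i}|H_{ij}|\le q.$$

Suppose that $a$ and $b$ lie within $r$ of $x^\star$ in the $\infty$-norm and that $w=(1+\lambda)a-\lambda b\in\mathcal W$. The mean value theorem on the segment from $x^\star$ to $w$ gives

$$|N_i(a,b)-x_i^\star|\le|g_i(w)-g_i(x^\star)|\le q\,\|w-x^\star\|_\infty\le q(1+2\lambda)r=\alpha r.\tag{4}$$

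Taking $(a,b)=(x^i(k),y^i(k))$ bounds the first output. Since $\alpha<1$, the vector $\tilde y$ is then also within $r$ of $x^\star$, and taking $(a,b)=(\tilde y,x^i(k))$ bounds the second. $\square$

**Theorem 1** ([3, Theorem 2]). *Let Assumptions 1–4 and (2) hold. Then, for all $k\in\mathbb N$, Algorithm 1 satisfies*

$$\max_{i\in\mathcal V}\|z^i(k)-z^\star\|_\infty\le\alpha^{\operatorname{ops}(k)}\max_{i\in\mathcal V}\|z^i(0)-z^\star\|_\infty.\tag{5}$$

*Proof.* Write $E(k)$ for the left side of (5), and use strong induction on $k$. Let $m=\operatorname{ops}(k)$, and consider any pair stored at time $k$. If $m\ge1$, this pair was computed at time $k_{m-1}$ or later, because that is true of all pairs stored at time $k_m$ and no pair is ever replaced by an older one.

Consequently there are two cases. Either the pair is an initial value and $m=0$, so its error is at most $E(0)$. Or it was computed at a time $t<k$ with $\operatorname{ops}(t)\ge m-1$, and then Lemma 1 and the induction hypothesis bound its error by

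$$\alpha E(t)\le\alpha^{\operatorname{ops}(t)+1}E(0)\le\alpha^mE(0).$$

Maximizing over the stored pairs gives (5). $\square$

**Remark 2.** Only one entry of $\tilde y$ is new. Thus (3) generally differs from two steps of centralized NAG even when there are no delays, although the proof of [3, Lemma 3] identifies the two. Estimate (4) requires no relation between $a$ and $b$, so it covers the update that the agents actually perform.

## V. OPERATION COMPLEXITY

We now solve Problem 2. Let $D_0$ be the $\infty$-norm diameter of $\mathcal X$.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $0<\epsilon<D_0$ and $\beta=\log(\epsilon/D_0)/\log\alpha$. Then $\max_i\|z^i(k)-z^\star\|_\infty\le\epsilon$ whenever $\operatorname{ops}(k)\ge\beta$.*

*Proof.* The right side of (5) is at most $\alpha^\beta D_0=\epsilon$. $\square$

Completing these cycles takes agent $i$ at least $\beta$ computations and $\beta|\mathcal V^i|$ messages, which are the counts in [3, Theorem 3]. A particular run may reach accuracy $\epsilon$ sooner.

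## VI. EXAMPLES

The examples here are not used in the proof. The first three show that each of our clarifications of [3] is needed, and the fourth concerns the constant $\alpha$.

**Example 1** (Hessian bounds on $\mathcal X$ alone). Let $n=1$, $\mathcal X=[0,1]$, and

$$f(x)=\tfrac12(x+2)^2+32\max\{-x,0\}^3.$$

This function is $C^2$ and strongly convex on $\mathbb R$, with $f''=1$ on $\mathcal X$ and $x^\star=0$. The values $\mu=1$, $\gamma=\frac12$, $\lambda=\frac14$ satisfy the hypotheses as printed in [3]. We compute

$$g_1(1)=-\tfrac12,\qquad g_1(\tfrac54)=-\tfrac38,\qquad g_1(-\tfrac14)=\tfrac{15}8,$$

so $N_1(1,1)=N_1(1,0)=0$ and $N_1(0,1)=1$. Started at $(x,y)=(1,1)$, the algorithm moves to $(1,0)$ and stays there. Its error is always $1$, while $\alpha=\frac34$.

If the Hessian is controlled only on $\mathcal X$, one can instead modify the algorithm by clipping each extrapolated point $w$ to $\mathcal X$ before applying $g_i$. Clipping does not increase $\|w-x^\star\|_\infty$, so (4) and Theorem 1 hold for the modified algorithm with $\mathcal W=\mathcal X$.

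**Example 2** (Unused entries). For $f(x)=x_1^2+x_2^2$ on $[-1,1]^2$, the agents never communicate. If a nonzero initial value of $z^1_2$ were counted in the norm, the left side of (5) would not tend to zero.

**Example 3** (Messages out of order). Take $f(x)=x_1^2+x_2^2-x_1x_2$ on $[-1,1]^2$, with $\mu=1$, $\gamma=\frac14$, $\lambda=\frac18$, and all initial entries equal to $1$. Here $x^\star=0$, and the first computation of agent 2 gives $y^2_2=\frac34$. Withhold that message while later messages complete $m$ cycles, where $\alpha^m<\frac34$, and then deliver it. At that moment (5) fails.

**Example 4** (Equality). Take $n=1$, $f(x)=\frac\mu2x^2$, $\mathcal X=[-1,1]$, and $z^1(0)=(1,-1)$. For any parameters satisfying (2), the first computation gives $y^1_1=q(1+2\lambda)=\alpha$. Thus (5) is an equality at time $k_1$, and no smaller constant can replace $\alpha$ in it.

## VII. CONCLUSION

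The linear rate of totally asynchronous NAG follows from two facts. Each computed value has at most $\alpha$ times the error of the data it was computed from, and each stored value dates from the current cycle or the previous one. The resulting proof uses no synchronous auxiliary algorithm and identifies the constant of [3] as $(1+2\lambda)(1-\gamma\mu)$.
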